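# A Horizon-Independent, Order-Optimal Restriction for Constraint-Coupled Nonlinear Control with Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimal control of many nonlinear systems that share $S$ resources at each of $K$ stages. Decomposition methods convexify this problem and restrict the resources, so that feasible trajectories can be recovered. We determine the order of the smallest restriction that always suffices when each agent's resource usage has unit range and memory at most $\tau$. For $S,K,\tau\ge2$ it is $\min\{S\tau,\sqrt{SK}\}$. In particular, $S+400S\tau$ guarantees feasibility at every stage, for any horizon and any number of agents. This existence result follows from a Shapley–Folkman theorem in which only $O(S)$ agents change plan between consecutive stages. A polynomial-time variant of the plan selection loses a factor $\log K$. A family of systems with exponentially fading memory gives the matching lower bound.

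**Keywords:** Constraint-coupled optimization; nonlinear optimal control; Shapley–Folkman lemma; lower bounds

## 1. INTRODUCTION

When independent nonlinear systems draw on common resources, their joint optimal control problem is large and nonconvex. Camisa and Notarstefano (2019) propose to solve a convexified problem with reduced resources and then correct its solution. With $S$ resources and $K$ stages, their restriction is $(SK+1)\gamma$, where $\gamma$ measures how far an agent's most frugal trajectory can be from its componentwise minimum usage. A long horizon can therefore make the restricted problem infeasible, even for memoryless systems. We ask how much of this restriction is necessary.

Two lines of work bear on the question. The first concerns recovery from a convexified problem, and goes back to Starr (1969) and Aubin and Ekeland (1976). For mixed-integer programs, Vujanic et al. (2016) introduce a restriction, Falsone et al. (2019) make it adaptive, and Camisa et al. (2022) reduce it by primal decomposition. In the worst case these restrictions are linear in the number of coupling rows, as is the violation bound of Maggiar and Candogan (2026). Sampling refinements of the Shapley–Folkman lemma appear in Kerdreux et al. (2017) and Dey and Xu (2026). For unit ranges, the best general bound we know follows from the extension of Spencer (1985) by Ambrus and Bozzai (2024). It is $O(\sqrt{SK})$, which still diverges with the horizon.

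The second line replaces mixtures by switching. Sager et al. (2012) approximate relaxed controls by refining the time grid, whereas our grid is fixed. Hobby and Rice (1965) and Stromquist and Woodall (1985) divide $n$ measures in a given ratio with $O(n)$ cuts. Such theorems bound the total number of switches, but allow all of them to occur at one stage. Hard constraints require a bound at every stage.

Our main tool is such a bound: any mixture of plans can be reproduced with at most $S$ mixed agents and $400S$ changes per stage. For systems with unit range and memory $\tau$, it gives a restriction $O(S\tau)$, independent of the horizon. We then show that, for $S,K,\tau\ge2$, no recovery method can improve on the order $\min\{S\tau,\sqrt{SK}\}$. Thus the horizon in the restriction of Camisa and Notarstefano (2019) can be replaced by the memory, but on long horizons the linear dependence on $S$ must stay. Our bounds do not exploit small $\gamma$, and our recovery needs coordination among the agents.

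Section 2 fixes the model and states the main theorem. Section 3 proves the switching bound, and Section 4 turns it into trajectories. Section 5 constructs the worst-case example.

## 2. CONTROL SET-UP AND PRELIMINARIES

We first describe the class of systems, then define the optimal restriction and recall two known tools. We write $[x]_+=\max\{x,0\}$.

### 2.1 Constraint-Coupled Nonlinear Optimal Control

Agent $i\in\{1,\dots,N\}$ has continuous dynamics $z_i(k+1)=h_i(z_i(k),u_i(k))$, a given initial state, and compact state and input constraint sets. Let $X_i\neq\emptyset$ be its set of admissible trajectories. Its resource usage at stage $k$ is $g_{ik}(\mathbf x_i)=Z_iz_i(k)+U_iu_i(k)\in\mathbb R^S$. The problem is

$$
\min_{\mathbf x_i\in X_i}\ \sum_{i=1}^N f_i(\mathbf x_i)\qquad
\text{subj. to }\ \sum_{i=1}^N g_{ik}(\mathbf x_i)\le b,\quad 0\le k<K. \tag{1}
$$

**Assumption 1.** There are $\beta_0,\beta_1,\ldots\ge0$ with $\sum_l\beta_l\le\tau$ such that, for all $i$ and all $\mathbf x,\mathbf x'\in X_i$:

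*(i) Unit range.* $\|g_{ik}(\mathbf x)-g_{ik}(\mathbf x')\|_\infty\le1$ for all $k$.

*(ii) Memory $\tau$.* For every stage $j$ there is $\mathbf x''\in X_i$ with

$$
g_{ik}(\mathbf x'')=g_{ik}(\mathbf x)\ \ (k<j),\qquad
\|g_{ik}(\mathbf x'')-g_{ik}(\mathbf x')\|_\infty\le\beta_{k-j}\ \ (k\ge j).\qquad\square
$$

Part (ii) says that an agent can change plan at the price of a summable transient. It holds with $\tau=O(1/(1-\kappa))$ for normalized $\kappa$-contractive systems with invariant state sets: apply the inputs of $\mathbf x'$ from stage $j$ on. Given (i), it also holds for systems that can be steered onto any admissible trajectory in $\tau$ steps, and it always holds with $\tau=K$.

### 2.2 Restricted Problem

For $\sigma\ge0$, the restricted convexified problem has the constraints

$$
\sum_{i=1}^N g_{ik}(\mathbf x_i)\le b-\sigma\mathbf 1\quad(0\le k<K),\qquad \mathbf x_i\in\operatorname{conv}(X_i). \tag{2}
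$$

Call $\sigma$ *safe* if feasibility of (2) implies feasibility of (1), for every $N$ and every instance satisfying Assumption 1. Let $\sigma^\star(S,K,\tau)$ be the infimum of the safe values.

**Theorem 2.** There are absolute constants $c,C>0$ such that, for all integers $S,K\ge2$ and all real $\tau\ge2$,

$$
c\min\{S\tau,\sqrt{SK}\}\ \le\ \sigma^\star(S,K,\tau)\ \le\ \min\{S+400S\tau,\ C\sqrt{SK}\}.\qquad\square
$$

For comparison, a memoryless agent with usage $(u/2,-u/2,0,\dots,0)$ and $u=\pm1$ has $\gamma=1$. The restriction of Camisa and Notarstefano (2019) is then $SK+1$.

### 2.3 Review of Mixtures

Fix finite sets $A_i\subseteq X_i$, whose elements we call *plans*. A *profile* $p=(p_1,\dots,p_N)$ consists of a probability distribution on each $A_i$. Agent $i$ is *mixed* if $p_i$ is not a point mass. Set

$$
g_k(p)=\sum_i\sum_{a\in A_i}p_i(a)\,g_{ik}(a).
$$

Since $g_{ik}$ is affine, every point satisfying (2) has the same usage as some profile $\bar p$, for suitable $A_i$. We fix $\bar p$ and put $c_k=g_k(\bar p)$. A profile $p$ is *exact* at stage $k$ if $g_k(p)=c_k$.

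Let $\Delta(p,q)$ be the number of agents for which $p_i$ and $q_i$ are not one and the same point mass. This count includes every agent that is mixed in $p$ or in $q$. Hence shrinking supports never increases $\Delta$.

**Lemma 3** (Shapley–Folkman; see Starr (1969))**.** For any profile $p$ and maps $\psi_i:A_i\to\mathbb R^D$, there is a profile $q$ with $\operatorname{supp}q_i\subseteq\operatorname{supp}p_i$ such that

$$
\sum_i\mathbb E_{q_i}\psi_i=\sum_i\mathbb E_{p_i}\psi_i,\qquad \sum_i(|\operatorname{supp}q_i|-1)\le D.\qquad\square
$$

Indeed, $q$ can be any basic nonnegative solution of the $N+D$ linear equations involved. One is found in polynomially many arithmetic operations.

**Proposition 4** (Ambrus and Bozzai (2024))**.** If the finite sets $V_i\subset[-1,1]^D$ satisfy $0\in\sum_i\operatorname{conv}(V_i)$, there are $v_i\in V_i$ with $\|\sum_iv_i\|_\infty\le C\sqrt D$, where $C$ is an absolute constant. $\square$

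## 3. SLOWLY VARYING SHAPLEY–FOLKMAN DECOMPOSITIONS

Applied to each stage separately, Lemma 3 leaves at most $S$ mixed agents, but all $N$ agents may change plan from one stage to the next. We show that this can be avoided. Assumption 1 is not used in this section.

**Theorem 5.** For any finite sets $A_i$, maps $g_{ik}:A_i\to\mathbb R^S$ and profile $\bar p$, there are profiles $p(0),\dots,p(K-1)$ such that each $p(k)$ is exact at stage $k$ and has at most $S$ mixed agents, and

$$
\Delta(p(k-1),p(k))\le400S,\qquad 0<k<K.\qquad\square
$$

*Approach idea:* join two profiles, both exact on an interval of length $T$, by a sequence of intermediate profiles. The changes that must occur are spread evenly. Another $O(ST)$ changes arise and may cluster anywhere, so each cluster is given a proportional share of the interval. These shares determine where the intermediate profiles must be exact, which in turn affects the clusters. A fixed point resolves this circularity.

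### 3.1 Splitting an Interval

**Lemma 6.** Let $T\ge4$ and $n=\lfloor T/2\rfloor$. Let $p,q$ be exact at stages $0,\dots,T-1$, each with at most $2ST$ mixed agents. Then there are integers $0=k_0<\dots<k_n=T$ and profiles $p^0=p,p^1,\dots,p^n=q$ such that, for $0\le j<n$, both $p^j$ and $p^{j+1}$ are exact on $[k_j,k_{j+1})$ and

$$
\Delta(p^j,p^{j+1})\le\frac{\Delta(p,q)}n+50S\,(k_{j+1}-k_j). \tag{3}
$$

The proof joins best responses along a partition of unity, a device from the continuous selection theory of Antosiewicz and Cellina (1975). It then adjusts prices, as in existence proofs for market equilibria.

*Proof.* Put $\mu=\Delta(p,q)/n$ and $Q=4ST$, and fix $0<\eta\le1/Q$.

*Step 1: prices.* An *array* $\alpha$ assigns a plan $\alpha_{ij}\in A_i$ to each agent $i$ and *slot* $j\in\{0,\dots,n\}$, subject to $\alpha_{i0}\in\operatorname{supp}p_i$ and $\alpha_{in}\in\operatorname{supp}q_i$. A price vector $\omega=(\lambda,\pi)$ consists of $\lambda_{jk}\in\mathbb R^S$ for $0<j<n$ and $0\le k<T$, and of $\pi_j\ge0$ for $0\le j<n$. Define

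$$
L_\omega(\alpha)=\sum_{j,k}\lambda_{jk}^\top\Big(\sum_ig_{ik}(\alpha_{ij})-c_k\Big)+\sum_j\pi_j\Big(\sum_i\mathbb 1[\alpha_{ij}\ne\alpha_{i,j+1}]-\mu\Big).
$$

Independently draw plans from $p$, plans from $q$, and a uniform $J\in\{0,\dots,n-1\}$. Use the first plans in slots $j\le J$ and the second in the other slots. For this random array, each bracket in the first sum has mean zero and each bracket in the second has nonpositive mean. Therefore

$$
\min_\alpha L_\omega(\alpha)\le0. \tag{4}
$$

Arrange the pairs $(i,j)$ in lexicographic order as the unit cells of $[0,\Lambda)$, where $\Lambda=N(n+1)$. Let $F_\alpha$ be the step function whose value on cell $(i,j)$ is

$$
\sum_k\lambda_{jk}^\top g_{ik}(\alpha_{ij})+\pi_j\mathbb 1[\alpha_{ij}\ne\alpha_{i,j+1}],
$$

where terms with undefined prices are omitted. Then $L_\omega(\alpha)$ equals $\int_0^\Lambda F_\alpha$ plus a constant independent of $\alpha$.

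Suppose $L_\omega(\alpha)\le\min L_\omega+\eta$. We claim that, for every array $\alpha'$,

$$
\int_x^{x'}(F_\alpha-F_{\alpha'})\le\eta+2\|\pi\|_\infty,\qquad 0\le x\le x'\le\Lambda. \tag{5}
$$

For integers $x,x'$, replace the entries of $\alpha$ by those of $\alpha'$ on the cells in $[x,x')$. The step function of the new array equals $F_{\alpha'}$ inside this interval and $F_\alpha$ outside, except on at most two cells, where it differs by at most $\|\pi\|_\infty$. The replacement lowers $L_\omega$ by at most $\eta$, which gives (5). For real endpoints, the integral is the mean of the integrals from $\lfloor x+U\rfloor$ to $\lfloor x'+U\rfloor$, with $U$ uniform on $[0,1)$. So (5) holds in general.

*Step 2: a continuous response.* Choose $R\ge Nn$ that also bounds $\|g_k(p')-c_k\|_\infty$ for all profiles $p'$ and all $k$. Let $\Omega$ be the set of price vectors with $\|\omega\|_\infty\le R$ for which $\lambda$ has at most $3ST$ nonzero scalar entries. It is a compact polyhedron of dimension at most $3ST+n\le Q-2$.

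The set $\Omega$ is a retract of a box. The retraction lowers the modulus of every entry of $\lambda$ by the $(3ST+1)$-st largest modulus (zero if there is none), stopping at zero. By Brouwer's theorem, every continuous map $\Omega\to\Omega$ has a fixed point.

Triangulate $\Omega$, list the vertices as $v_1,\dots,v_M$, and choose a minimizer $\alpha^l$ of each $L_{v_l}$. There are finitely many arrays. For a fine enough triangulation, therefore, $\alpha^l$ minimizes $L_\omega$ to within $\eta$ whenever $\omega$ lies in a simplex containing $v_l$.

Let $\zeta_l(\omega)$ be the barycentric coordinates of $\omega$. Cut $[0,\Lambda)$ into consecutive pieces $I_1,\dots,I_M$ of lengths $\Lambda\zeta_l(\omega)$, and use the array $\alpha^l$ on $I_l$. The endpoints of the pieces are continuous in $\omega$. At most $Q-1$ pieces are nonempty, so the set $\Gamma$ of endpoints has at most $Q$ elements.

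For $x$ uniform in cell $(i,j)$, let $l(x)$ be the index of the piece containing $x$. Define

$$
p^j_i=\text{law of }\alpha^{l(x)}_{ij}\quad(0<j<n),\qquad
e_j=\sum_i\Pr\big[\alpha^{l(x)}_{ij}\ne\alpha^{l(x)}_{i,j+1}\big]\quad(0\le j<n),
$$

and $r_{jk}=g_k(p^j)-c_k$. These quantities are continuous in $\omega$. Apply (5) on each nonempty piece, with $\alpha'$ a fixed minimizer of $L_\omega$. Summing and using (4) gives

$$
\sum_{j,k}\lambda_{jk}^\top r_{jk}+\sum_j\pi_j(e_j-\mu)\le Q\eta+2Q\|\pi\|_\infty. \tag{6}
$$

*Step 3: assigning stages to slots.* For $j<n$, let $\xi_{ij}$ be the integer separating cells $(i,j)$ and $(i,j+1)$. Put

$$
m_j=\sum_i\min\{1,[2-\operatorname{dist}(\xi_{ij},\Gamma)]_+\}.
$$

This is continuous in $\omega$. For every real $y$ we have $\sum_{\xi\in\mathbb Z}\min\{1,[2-|\xi-y|]_+\}=3$, so $\sum_jm_j\le3Q$.

If $\operatorname{dist}(\xi_{ij},\Gamma)\le1$, agent $i$ contributes one to $m_j$. Otherwise both cells lie in a single piece. The agent then has one plan in each cell, and contributes one to $e_j$ exactly when these plans differ. Also, an agent that is not mixed in $p$ has its plan from $p$ throughout slot $0$, and likewise for $q$ and slot $n$.

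Set $p^0=p$ and $p^n=q$. Let $d_0=d_{n-1}=2ST$, and $d_j=0$ for all other $j$. The preceding observations give

$$
\Delta(p^j,p^{j+1})\le e_j+m_j+d_j\le\mu+\nu_j,\qquad
\nu_j:=1+[e_j-\mu-1]_++m_j+d_j. \tag{7}
$$

Define real times by $t_0=0$ and

$$
t_{j+1}=t_j+1+(T-n)\frac{\nu_j}{\nu_0+\dots+\nu_{n-1}}.
$$

They are continuous in $\omega$, at least one apart, and satisfy $t_n=T$. For $0<j<n$ and $0\le k<T$, let

$$
\varphi_{jk}=\big[1-2\operatorname{dist}(k,[t_{j-1},t_{j+1}])\big]_+.
$$

If $j<j'$ and both $\varphi_{jk}$ and $\varphi_{j'k}$ are positive, then $t_{j'-1}-t_{j+1}<1$, which forces $j'\le j+2$. Hence at most $3T$ of the numbers $\varphi_{jk}$ are nonzero.

*Step 4: the fixed point.* Let $\rho=\big[\sum_j[e_j-\mu-1]_+-2Q\big]_+$, so that $\rho\le Nn$. The formulas

$$
\lambda'_{jk}=\varphi_{jk}r_{jk},\qquad \pi'_j=\rho\min\{1,[e_j-\mu]_+\}
$$

define a continuous map $\Omega\to\Omega$, because $\lambda'$ has at most $3ST$ nonzero entries. At a fixed point, $\|\pi\|_\infty\le\rho$ and

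$$
\sum_j\pi_j(e_j-\mu)\ge\rho\sum_j[e_j-\mu-1]_+=\rho(\rho+2Q).
$$

Thus (6) yields

$$
\sum_{j,k}\varphi_{jk}\|r_{jk}\|_2^2+\rho^2\le Q\eta\le1. \tag{8}
$$

In particular $\rho\le1$, and so

$$
\sum_j\nu_j\le n+(2Q+1)+3Q+4ST\le25ST.
$$

Set $k_j=\lceil t_j\rceil$. Since $T-n\ge T/2$,

$$
k_{j+1}-k_j>t_{j+1}-t_j-1\ge\frac{\nu_j}{50S}>0.
$$

Together with (7), this proves (3). For $0<j<n$ and $k_{j-1}\le k<k_{j+1}$ we have $\varphi_{jk}=1$, so $\|r_{jk}\|_2^2\le Q\eta$ by (8).

Finally, let $\eta\to0$ along a sequence on which the integers $k_j$ and all supports are constant and the profiles converge. The limit profiles are exact at the required stages. Their supports can only shrink, so (3) persists. $\square$

### 3.2 Proof of Theorem 5

A *chain* consists of integers $0=k_0<\dots<k_r=K$ and profiles $q^0,\dots,q^r$. On each *link* $[k_j,k_{j+1})$, both $q^j$ and $q^{j+1}$ must be exact, and

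$$
\Delta(q^j,q^{j+1})\le50S\,(k_{j+1}-k_j+5). \tag{9}
$$

A chain with one link exists: apply Lemma 3 to $\bar p$ with $D=SK$, and use the result at both ends. Choose a chain with as many links as possible, and let $T$ be the length of a longest link.

Suppose $T\ge4$. Each end profile of that link has to be exact on at most two links, hence at no more than $2T$ stages. By Lemma 3, we can shrink its supports until at most $2ST$ agents are mixed, while keeping it exact at those stages. This preserves (9).

Now split the link by Lemma 6, shifted in time. Since $n\ge2$ and $T\le2n+1$, the first term in (3) is at most $50S(T+5)/n\le250S$. The new links therefore satisfy (9), which contradicts maximality.

So every link has length at most three, and the right side of (9) is at most $400S$. Set $p(k)=q^j$ for $k\in[k_j,k_{j+1})$. Because $\Delta(q^j,q^j)\le\Delta(q^j,q^{j+1})$, all consecutive profiles satisfy $\Delta\le400S$. A last application of Lemma 3 to each $p(k)$, with $D=S$, leaves at most $S$ mixed agents. $\square$

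## 4. RECOVERY OF FEASIBLE TRAJECTORIES

We now convert changes of plan into admissible trajectories. We first obtain the order-optimal guarantee and then a constructive variant.

### 4.1 A Horizon-Independent Guarantee

A *schedule* assigns a plan $\alpha_i(k)\in A_i$ to each agent and stage. Agent $i$ *switches* at $k$ if $\alpha_i(k)\ne\alpha_i(k-1)$. The *error* of the schedule is $\max_k\|\sum_ig_{ik}(\alpha_i(k))-c_k\|_\infty$.

**Lemma 7.** Let Assumption 1 hold. Given a schedule with error at most $E$ and at most $W$ switches per stage, there are $\mathbf x_i\in X_i$ with $\|\sum_ig_{ik}(\mathbf x_i)-c_k\|_\infty\le E+W\tau$ for all $k$.

*Proof.* Start from the trajectory $\alpha_i(0)$. At each switching stage $j$, in increasing order, apply Assumption 1(ii) to the current trajectory and $\alpha_i(j)$. At stage $k$, the final usage differs from $g_{ik}(\alpha_i(k))$ by at most $\beta_{k-j}$, where $j\le k$ is the agent's latest switch. Before the first switch there is no difference. The sum over agents is at most $W\sum_{j\le k}\beta_{k-j}\le W\tau$. $\square$

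**Theorem 8.** Let Assumption 1 hold. For every profile $\bar p$ there are $\mathbf x_i\in X_i$ with

$$
\Big\|\sum_ig_{ik}(\mathbf x_i)-g_k(\bar p)\Big\|_\infty\le\min\{S+400S\tau,\ C\sqrt{SK}\},\qquad 0\le k<K.
$$

*Proof.* Take the profiles of Theorem 5 and choose any $\alpha_i(k)\in\operatorname{supp}p_i(k)$. Only mixed agents contribute to the error, each by at most one. Lemma 7 thus applies with $E=S$ and $W=400S$.

For the second bound, apply Proposition 4 in $\mathbb R^{SK}$ to the usage vectors of each agent's plans, centered at their mean under $\bar p_i$. $\square$

This proves the upper bound in Theorem 2.

**Remark 9.** Theorem 8 does not use linearity of $g_{ik}$. Suppose Assumption 1 still holds when the stage cost is appended as an extra row. Then, with $S+1$ in place of $S$, the same bound also compares the recovered cost at each stage with the expected cost under $\bar p$. For linear costs, this is the cost of the relaxed solution. $\square$

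### 4.2 A Polynomial-Time Variant

The fixed point in Lemma 6 does not come with an efficient algorithm. Linear algebra alone achieves the switching bound up to a logarithm.

**Proposition 10.** Let Assumption 1(i) hold, let $K\ge2$, and put $r=S+1$. Given $\bar p$ and the usages of its plans, one can compute in polynomially many arithmetic operations a schedule with error at most $4r$ and at most $8r\log_2K$ switches per stage.

*Proof.* We maintain random schedules whose expected total usage is $c_k$ at every stage. An agent is *undecided* at $k$ if its plan at $k$ is not deterministic. Lemma 3 provides random schedules that are constant in time, with at most $SK$ undecided agents. Let $L\ge0$ be the least integer with $4r2^L\ge SK$. Then $L+1\le\log_2K$.

We perform one round for each $T=2^{L-1},\dots,2,1$. A round starts with at most $8rT$ undecided agents per stage and ends with at most $4rT$.

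Divide time into blocks $B_j=[jT,(j+1)T)$. Draw independent copies $\alpha_{ij}$ of the current schedule of agent $i$. Independently draw uniform stages $\theta_{ij}\in B_j$ for $j\ge1$, and set $\theta_{i0}=0$. The new schedule follows $\alpha_{ij}$ on $[\theta_{ij},\theta_{i,j+1})$.

The distribution of each agent's plan at each stage is unchanged. Its switching probability at $k$ rises only if it is undecided at $k$, and then by at most $1/T$. So the expected number of switches per stage rises by at most $8r$.

The variable $Y_{ij}=(\theta_{ij},\alpha_{ij}|_{B_j\cup B_{j+1}})$ affects usages and switches only on $B_j\cup B_{j+1}$. The expected totals there are at most $2rT$ numbers, each a sum over $i$ of linear functions of the law of $Y_{ij}$. For each $j$ in turn, use Lemma 3 to preserve these numbers while making all but $2rT$ of the $Y_{ij}$ deterministic. A plan in $B_j$ depends only on $Y_{i,j-1}$ and $Y_{ij}$, so at most $4rT$ agents remain undecided per stage.

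After the last round, take any realization. Its error is at most $4r$. At most $8r$ agents are undecided at $k-1$ or $k$. The others switch deterministically, so at most $8rL$ of them switch at $k$.

For the operation count, note that a restricted copy $\alpha_{ij}|_{B_j\cup B_{j+1}}$ depends on at most three variables of the preceding round, or on the initial random plan. By Lemma 3, each has $O(SK)$ possible values. All the linear systems therefore have polynomial size. $\square$

Under Assumption 1, Lemma 7 turns this schedule into feasible trajectories whenever $\sigma\ge4(S+1)(1+2\tau\log_2K)$. For contractive systems, that step only requires applying the scheduled inputs.

## 5. WORST-CASE EXAMPLE

We now prove the lower bound in Theorem 2. In the example, balancing the first $S-1$ resources requires frequent input reversals. Each reversal produces heat, which uses the last resource and decays slowly.

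### 5.1 A Sign Pattern That Resists Few Changes

A *run* of an array $\chi\in\{-1,0,1\}^{N\times H}$ is a set $\{i\}\times I$, with $I$ an interval, on which $\chi$ is constant and nonzero. Let $\mathcal C$ be the set of arrays that have at least $NH/2$ nonzero entries and whose support is a disjoint union of at most $2N$ runs.

**Lemma 11.** If $1\le N\le10^{-7}mH$, there are signs $a_{is}(k)\in\{-1,1\}$ such that

$$
\Phi(\chi):=\sum_{k=1}^H\sum_{s=1}^m\Big[\sum_{i=1}^Na_{is}(k)\chi_i(k)\Big]_+\ge\frac{mH\sqrt N}{16}\qquad\text{for all }\chi\in\mathcal C.
$$

*Proof.* Choose the signs independently and uniformly. A sum of $n\le N$ such signs has second moment $n$ and fourth moment at most $3n^2$. By Hölder's inequality and symmetry, its positive part has mean at least $\frac12\sqrt{n/3}\ge n/(4\sqrt N)$. Hence $\mathbb E\Phi(\chi)\ge mH\sqrt N/8$ on $\mathcal C$.

We use symmetrization and then the contraction principle, which removes a 1-Lipschitz function vanishing at zero from a Rademacher average. Each costs a factor two (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12). The auxiliary signs can be absorbed into $a$, so

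$$
\mathbb E\sup_{\chi\in\mathcal C}|\Phi(\chi)-\mathbb E\Phi(\chi)|\le4\,\mathbb E\sup_{\chi\in\mathcal C}\Big|\sum_{i,k,s}a_{is}(k)\chi_i(k)\Big|. \tag{10}
$$

Write $a_i(I)=\sum_{k\in I}\sum_sa_{is}(k)$. Every interval is a disjoint union of dyadic intervals, with at most two of each length. Thus $\chi$ involves at most $4N$ distinct pairs $(i,I)$ with $I$ dyadic of length $2^l$. By Hölder's and Jensen's inequalities, their contribution to the last expectation in (10) is at most

$$
(4N)^{3/4}\Big(\sum_{i,\ |I|=2^l}\mathbb E\,a_i(I)^4\Big)^{1/4}\le(4N)^{3/4}\big(3Nm^2H2^l\big)^{1/4}.
$$

The sum over $2^l\le H$ is at most $24N\sqrt{mH}$. So (10) is at most $96N\sqrt{mH}\le mH\sqrt N/16$, and some choice of signs has the required property. $\square$

### 5.2 The Systems

Put $m=S-1$, $H=K-1$, $\theta=\lfloor\tau\rfloor-1$ and $\kappa=1-1/\theta$.

If $mH<10^7$, then $\sqrt{SK}$ is bounded by an absolute constant. The memoryless agent of Section 2.2 shows that $\sigma^\star\ge1/2$, which suffices in this case.

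Otherwise let $N=\lfloor10^{-7}mH\rfloor$ and take $a_i(k)\in\{-1,1\}^m$ from Lemma 11. Extend each $a_i$ to a continuous function $\mathbb R\to[-1,1]^m$. Agent $i$ has input $u\in\{-1,1\}$ and state

$$
(v,w,y,t)\in[-\tfrac12,\tfrac12]^m\times[0,1]\times[-1,1]\times[0,K],
$$

which starts at zero and evolves by

$$
v^+=\tfrac12a_i(t+1)\,u,\qquad w^+=\max\{\kappa w,-yu\},\qquad y^+=u,\qquad t^+=\min\{t+1,K\}.
$$

Here $w$ is the heat, $y$ stores the previous input, and $t$ is a clock. The resource usage is $(v,w)\in\mathbb R^S$, which is linear in the state and has unit range.

If two trajectories use the same inputs from stage $j$ on, their components $v$ and $y$ agree from stage $j+1$ on. From then on, the difference in $w$ contracts by the factor $\kappa$ at each stage. So Assumption 1 holds with $\beta_0=1$ and $\beta_l=\kappa^{l-1}$ for $l\ge1$ (where $0^0=1$). These numbers sum to $1+\theta\le\tau$.

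The constant inputs $u\equiv1$ and $u\equiv-1$ produce no heat and opposite values of $v$. The midpoint of these two trajectories uses no resources. Hence (2) is feasible with $b=\sigma\mathbf 1$.

### 5.3 Proof of the Lower Bound

Take any admissible trajectories. Let $V(k)\ge0$ be the largest component of their total usage at stage $k$, and let $\bar V=\frac1H\sum_{k=1}^HV(k)$. We claim that

$$
\bar V\ge\min\Big\{\frac{N\theta}{3H},\ \frac{\sqrt N}{80}\Big\}. \tag{11}
$$

Suppose not. Call agent $i$ *hot* at stage $k$ if $w_i(k)\ge1/3$, and *cold* otherwise. At most $3V(k)$ agents are hot at stage $k$. For $1\le k\le H$, set $\chi_i(k)=y_i(k)$ for cold agents and $\chi_i(k)=0$ for hot ones.

A sign change of $y_i$ sets $w_i=1$, so $\chi_i$ is constant on each cold interval. A cold agent becomes hot only through such a change. It then stays hot for at least $\theta$ stages, or until the horizon ends, since $\kappa^{\theta-1}\ge1/e$. The total number of maximal cold intervals is therefore at most $N+3H\bar V/\theta\le2N$. The number of zero entries of $\chi$ is at most $3H\bar V\le NH/2$. Thus $\chi\in\mathcal C$.

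For every $s$ we have $\sum_ia_{is}(k)y_i(k)\le2V(k)$. Deleting the hot agents changes this sum by at most $3V(k)$. Consequently

$$
\Phi(\chi)\le5mH\bar V<\frac{mH\sqrt N}{16},
$$

which contradicts Lemma 11. This proves (11).

If $\sigma$ is safe, some trajectories satisfy (1) with $b=\sigma\mathbf 1$, and they have $\bar V\le\sigma$. Since $N\ge10^{-7}mH/2$, $m\ge S/2$, $H\ge K/2$ and $\theta\ge\tau/3$, inequality (11) gives $\sigma\ge c\min\{S\tau,\sqrt{SK}\}$. This completes the proof of Theorem 2. $\square$

**Remark 12.** Agents with zero usage can be added freely, so the lower bound also holds when $N\gg SK$. Moreover, (11) bounds a time average. The order therefore does not improve if only the average of the stagewise violations must be small. $\square$

## 6. CONCLUSIONS

For nonlinear systems with unit range and memory $\tau$, and for $S,K,\tau\ge2$, the smallest safe restriction has order $\min\{S\tau,\sqrt{SK}\}$. It grows like the square root of the horizon until $K$ is about $S\tau^2$, and then levels off. We have not optimized the constants. It remains open whether the horizon-independent bound can be attained in polynomial time, or by an efficient distributed algorithm.
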